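# Optimal Experimentation on Endogenous Graphs without an Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total treatment effect when treatment changes the interference graph and outcomes are bounded but otherwise unrestricted. Under Bernoulli randomization, every local rule of edge formation obeys a dichotomy: either the Horvitz–Thompson estimator on the realized graph is unbiased, or no estimator is uniformly consistent. The favorable rules are essentially those in which a unit forms edges one at a time, in response to the treatments it has met. For these rules, any assignment drawn in advance has error exponential in the number $k$ of edges per unit that the pre-treatment graph misses. Assigning treatments at the moment of first contact removes this cost. With $n$ analysis units and maximum degrees $d_{\mathcal A}$ and $d_{\mathcal R}$, the minimax mean squared error over such designs is of order
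$$\frac{d_{\mathcal A}d_{\mathcal R}}{n}+\min\Big\{\frac{k^2d_{\mathcal R}}{n},\Big(\frac{kd_{\mathcal R}}{n}\Big)^{2/3}\Big\},$$
capped at one. We give an exactly unbiased estimator, a consistent variance estimator and asymptotically exact confidence intervals. If analysis units arrive one at a time in random order, the second term disappears, and an unknown endogenous graph has the same worst-case rate as a known exogenous one.

## 1 Introduction

### 1.1 Background

Most methods for network experiments take the interference graph to be known and unaffected by treatment. On an online platform both premises are doubtful. A discount on one item changes which item a shopper opens next, so the set of items that matter to her depends on the assignment.

Wang, Bakhitov and Coey (2024) formalized this situation as an *endogenous* bipartite graph, of which only one realization is observed. They showed that standard estimators can be biased, and they constructed an unbiased estimator of the total treatment effect (TTE) under three assumptions. Outcomes are linear in a known weighted count of treated neighbors. Each edge depends only on the treatment of its own randomization unit ($r$-driven edges). Each analysis unit has a known "anchor" edge that treatment cannot remove. They left open consistent variance estimation and edges that respond to the treatments of other units.

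For a known exogenous graph no outcome model is needed, since the conflict graph design of Kandiros et al. (2024) has error polynomial in the degrees. We ask whether the same is possible on an endogenous graph, and at what price.

### 1.2 Our Contributions

We first determine which local edge formation rules allow estimation under Bernoulli randomization without an outcome model (Theorem 1). No $r$-driven rule does unless it is exogenous, even with known anchors. The rules that do are essentially the *sequential* ones, in which each edge may depend arbitrarily on the treatments met along the unit's earlier edges.

Our main results give the minimax rates for sequential edges. Let $k$ bound the number of a unit's edges, under global treatment or global control, that are absent from the pre-treatment graph.

| Graph and design | Minimax mean squared error, capped at 1 |
|---|---|
| Known and exogenous | $d_{\mathcal A}d_{\mathcal R}/n$ |
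| Endogenous, assigned in advance | at least $2^kd_{\mathcal R}/n$ |
| Endogenous, assigned on contact (Theorem 4) | $d_{\mathcal A}d_{\mathcal R}/n+\min\{k^2d_{\mathcal R}/n,\ (kd_{\mathcal R}/n)^{2/3}\}$ |
| The same, with random arrivals (Theorem 5) | $d_{\mathcal A}d_{\mathcal R}/n$ |

With assignment on contact, uniform consistency is therefore possible exactly when $d_{\mathcal A}d_{\mathcal R}=o(n)$, as it is for known graphs. No anchors are needed, and the pre-treatment graph may be entirely wrong. Theorems 2 and 3 give the estimator behind the third row and its confidence intervals.

### 1.3 Related Work

The framework and estimand are those of Wang et al. (2024), who build on Zigler and Papadogeorgou (2021) and Harshaw et al. (2023). Comola and Prina (2021) and Gao (2024) also let treatment change the network, using linear models with coefficients shared across units. Yu et al. (2022) and Cortez et al. (2022) handle unknown fixed graphs through additive or low-degree outcomes, together with baseline data or repeated measurements.

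For known graphs and unrestricted outcomes, Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theories. The first two rows of the table are benchmarks in the spirit of that work. In particular, Karwa and Airoldi show that not knowing cluster memberships at the design stage can cost a factor exponential in the cluster size. The idea of letting a sparse random set of units request their desired exposures comes from Kandiros et al. (2024), and we use it for the known part of the graph. Their design and weights require the whole graph in advance.

Zhou, Li and Hu (2024) randomize adaptively as a network is revealed, under an outcome model. Products of inverse sequential propensities are standard in longitudinal causal inference (Robins, Hernán and Brumback 2000). The leave-one-out threshold used to prove Theorem 5 adapts an idea from priority sampling (Duffield, Lund and Thorup 2007). We know of no earlier result that gives error polynomial in the degrees for unrestricted outcomes on an unknown, treatment-dependent graph.

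### 1.4 Outline of the Paper

Section 2 fixes notation. Section 3 defines sequential edges and states the dichotomy. Section 4 presents the design, the estimator and confidence intervals. Section 5 gives the minimax rates. Section 6 treats unipartite graphs, and Section 7 concludes. Proofs are in the Appendix.

## 2 Setup

Let $\mathcal A$ be a set of $n$ analysis units and $\mathcal R$ a set of $n_r$ randomization units. Under the assignment $\mathbf T\in\{0,1\}^{n_r}$, unit $a$ has neighborhood $\mathcal R_a(\mathbf T)\subset\mathcal R$ and outcome $Y_a(\mathbf T)\in[-1,1]$. These functions are fixed and unknown. Their realized values are written $\mathcal R_a$ and $y_a$, and the graph under $\mathbf T$ is written $E(\mathbf T)$.

**Definition 1** (Wang et al. 2024). The graph is an *endogenous bipartite interference graph* if $Y_a(\mathbf T)$ depends on $\mathbf T$ only through the set $\mathcal R_a(\mathbf T)$ and the treatments of its members.

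For $z\in\{0,1\}$ put $P_{az}=\mathcal R_a(z\mathbf 1)$ and $v_{az}=(2z-1)Y_a(z\mathbf 1)$. The TTE is
$$\mu=\frac1n\sum_a\big[Y_a(\mathbf 1)-Y_a(\mathbf 0)\big]=\frac1n\sum_{a,z}v_{az}.$$
Under independent Bernoulli$(p)$ assignment, the Horvitz–Thompson (HT) estimator that treats the realized graph as fixed is
$$\hat\mu_{\rm HT}=\frac1n\sum_ay_a\Big[\prod_{r\in\mathcal R_a}\frac{T_r}{p}-\prod_{r\in\mathcal R_a}\frac{1-T_r}{1-p}\Big].$$

The experimenter knows a pre-treatment graph $G$ with neighborhoods $G_a$. It may be empty, and none of its edges need persist. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 3 Models of Edge Formation

**Definition 2** (Sequential edges). Edges are *sequential* if each analysis unit has a finite binary decision tree of the following kind. Internal nodes are labeled by randomization units, without repetition along a branch. At a node labeled $r$, the unit *contacts* $r$ and moves to the child indexed by $T_r$. The set $\mathcal R_a(\mathbf T)$ consists of the units contacted, and $Y_a(\mathbf T)$ is an arbitrary value attached to the leaf reached.

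**Example 1.** A user opens a first item. What she opens next, and when she stops, depends in any way on the treatments of the items she has opened. Her edges are sequential. Although she opens at most $d$ items, as many as $2^d-1$ items may affect her under some assignment.

Exogenous edges are sequential. So is the example, in a footnote of Wang et al. (2024), where a second edge forms only if the first neighbor is treated. The property we use is the following.

> **(S)** Every unit that $a$ contacts has treatment $z$ if and only if $T_r=z$ for all $r\in P_{az}$. In that case $\mathcal R_a=P_{az}$ and $y_a=Y_a(z\mathbf 1)$.

To see how much more generality is possible, call any map $F:\{0,1\}^m\to2^{[m]}$ a *rule*. Let $n_r\ge mn$, and let $\mathcal C_n(F)$ be the following model. There are unknown injections $\phi_a:[m]\to\mathcal R$ with disjoint images. Each unit either follows the rule, so that $\mathcal R_a(\mathbf T)=\phi_a(F(\mathbf T\circ\phi_a))$, or has an exogenous neighborhood contained in $\phi_a([m])$. Outcomes are arbitrary subject to Definition 1. This is a favorable setting, because degrees are bounded and no two units share a neighbor.

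**Theorem 1.** *Fix a rule $F$ and $p\in(0,1)$, and let assignments be independent Bernoulli$(p)$. The following are equivalent.*

*(a) Some estimator based on $\mathbf T$, $E(\mathbf T)$ and the outcomes is consistent for $\mu$, uniformly over $\mathcal C_n(F)$.*

*(b) $\hat\mu_{\rm HT}$ is unbiased throughout $\mathcal C_n(F)$.*

*If $F(t)$ is never empty, they are also equivalent to:*

*(c) There is a sequential rule $F'$ such that $F(t)=F'(t)$ whenever $t$ is constant on $F(t)$ or on $F'(t)$.*

*When (b) fails, (a) fails even if the anchor edges $\phi_a(\bigcap_tF(t))$ are disclosed. Condition (b) fails for every non-constant $r$-driven rule, that is, every non-constant rule in which the event $s\in F(t)$ depends only on $t_s$.*

**Remark 1.** Some restriction on outcomes, such as the linear model of Wang et al. (2024), is thus indispensable in their setting. The theorem also says what to record. Suppose that users inspect groups and then join according to the group's treatment. The membership graph is $r$-driven, but the graph of inspections is sequential.

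From now on edges are sequential. Our rates use the following bounds.

**Assumption 1.** There are integers $1\le k\le d_{\mathcal A}$ and $d_{\mathcal R}\ge2$ such that (a) in each of $G$, $E(\mathbf 0)$ and $E(\mathbf 1)$, analysis units have degree at most $d_{\mathcal A}$ and randomization units have degree at most $d_{\mathcal R}$; and (b) $|P_{az}\setminus G_a|\le k$ for all $a$ and $z$.

We write $\Delta=d_{\mathcal A}d_{\mathcal R}$. Part (b) is vacuous when $k=d_{\mathcal A}$. Degrees under mixed assignments are unrestricted.

## 4 A Class of Unbiased TTE Estimators

### 4.1 Assignment on Contact

Contacts occur one at a time. A *schedule* decides which analysis unit takes its next step. It is unknown, may interleave the units arbitrarily, and may depend on everything that has happened so far.

An *on-contact design* sees each contact as it occurs and may assign any unassigned randomization unit at any time. Assignments are permanent and apply to all analysis units. When $a$ contacts an unassigned $r$, the design must either assign $r$ immediately or *release* $a$. A released unit supplies no further data. A unit that is never released follows its tree, and its outcome is observed. The estimand still averages over all $n$ units.

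In practice, an item stays in its status quo until it is assigned, and a released user simply carries on. Each item changes at most once, and at any moment all users see the same version of it. We make no assumption about a released user, since she has met an item whose treatment may change later. The substantive requirements are that contacts can be logged as they happen, and that the response to an item does not depend on how long before the contact it was assigned.

### 4.2 Estimation Strategy

We sample a small panel of analysis units and give each member a label $z$. We then try to give treatment $z$ to everything that the member contacts. When this succeeds, (S) reveals $Y_a(z\mathbf 1)$.

The attempt fails if a member with the opposite label reaches a shared randomization unit first. The probability of failure depends on edges that unsampled units would have formed. It is unknown, and it may be correlated with outcomes. We avoid computing it by letting every assignment made on contact go against the requested label with a small probability $\eta$. Some members then survive a collision, and their recorded assignment probabilities give them exactly the weight needed to represent those who do not.

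### 4.3 The Design and the Estimator

The design has parameters $\rho\in(0,1/2]$ and $\eta\in[0,1)$.

1. Draw independent labels $U_a\in\{0,1,*\}$ with $\mathbb P(U_a=0)=\mathbb P(U_a=1)=\rho$. The units with $U_a\ne*$ form the *panel*.
2. Before any contact, assign every $r$ that lies in $G_a$ for some panel member $a$. Set $T_r=1$ if some such member has label 1, and $T_r=0$ otherwise. Record $q_r=1$.
3. Call a panel member *live* as long as every treatment it has met equals its label. When a live member with label $z$ contacts an unassigned $r$, set $T_r=z$ with probability $1-\eta$ and $T_r=1-z$ otherwise. Record the probability $q_r$ of the value drawn. Release any other unit that contacts an unassigned $r$.

For a member $a$ that is still live at the end of its tree, let $B_a=\{b\ne a:G_b\cap\mathcal R_a\ne\emptyset\}$ and
$$W_a=\frac{\mathbb I(U_b\ne1-U_a\text{ for all }b\in B_a)}{\rho\,(1-\rho)^{|B_a|}\prod_{r\in\mathcal R_a}q_r}.$$
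The estimator is
$$\hat\mu=\frac1n\sum_{a\text{ live at the end}}(2U_a-1)\,W_a\,y_a. \tag{1}$$

In the next theorem, unbiasedness needs neither degree bounds nor correct tuning. Part (iii) accepts some bias in exchange for a larger panel.

**Theorem 2.** *Suppose edges are sequential. The following hold for every schedule.*

*(i) If $\eta>0$, then $\mathbb E\hat\mu=\mu$.*

*(ii) Under Assumption 1, let $0<\epsilon\le1$ and*
$$\eta=\frac{\epsilon}{2k},\qquad\rho=\frac{\epsilon^2}{4(d_{\mathcal A}+k^2)d_{\mathcal R}}. \tag{2}$$
*Then $\operatorname{Var}(\hat\mu)\lesssim(d_{\mathcal A}+k^2)d_{\mathcal R}/(\epsilon^2n)$.*

*(iii) Under Assumption 1, let $\eta=0$ and $\rho=\min\{1/(4\Delta),(nk^2d_{\mathcal R}^2)^{-1/3}\}$. Then*
$$\mathbb E(\hat\mu-\mu)^2\lesssim\Delta/n+(kd_{\mathcal R}/n)^{2/3}.$$

### 4.4 Confidence Intervals

Define
$$\hat\sigma^2=\frac1{n^2\rho}\sum_{a\text{ live at the end}}W_a\,y_a^2.$$

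**Theorem 3.** *Consider a sequence of experiments satisfying Assumption 1. Suppose that (a) $(d_{\mathcal A}+k^2)d_{\mathcal R}/n\to0$; (b) $n^{-1}\sum_a[Y_a(\mathbf 1)^2+Y_a(\mathbf 0)^2]$ is bounded away from zero; and (c) the design uses (2), with $\epsilon\to0$ slowly enough that $n\rho\to\infty$. Then $\hat\sigma^2/\operatorname{Var}(\hat\mu)\to1$ in probability, and $(\hat\mu-\mu)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$.*

The usual normal interval is therefore asymptotically exact. The unidentified term in design-based variances is negligible here because the panel is a vanishing fraction of the population.

**Remark 2.** Even without a pre-treatment graph, the variance at $\epsilon=1$ is $O(d_{\mathcal A}^2d_{\mathcal R}/n)$, and inference requires only $d_{\mathcal A}^2d_{\mathcal R}=o(n)$. For their different design and edge model, with linear outcomes and anchors, Wang et al. (2024) obtain variance $O(d_{\mathcal A}^3d_{\mathcal R}/n)$, and normality when $d_{\mathcal A}^{10}d_{\mathcal R}^4=o(n)$.

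## 5 Minimax Rates

Fix $n,d_{\mathcal A},d_{\mathcal R},k$, and let $n_r\ge2nd_{\mathcal A}$. The condition on $n_r$ is used only in lower bounds. For a class of designs, the minimax risk is
$$\mathfrak R=\sup_G\ \inf_{\text{design, estimator}}\ \sup_{\text{trees, schedule}}\mathbb E(\hat\mu-\mu)^2,$$
where $G$ and the trees satisfy Assumption 1 and $\hat\mu$ ranges over all estimators.

### 5.1 Two Benchmarks

Let $\mathfrak R^{\rm adv}$ be the risk for designs that draw all of $\mathbf T$ before the first contact.

**Proposition 1.** *(i) There is a known exogenous graph satisfying Assumption 1 on which every on-contact design and estimator has worst-case risk $\gtrsim\min\{1,\Delta/n\}$, whatever the schedule.*

*(ii) $\min\{1,2^kd_{\mathcal R}/n\}\lesssim\mathfrak R^{\rm adv}\lesssim\min\{1,2^{d_{\mathcal A}}d_{\mathcal R}/n\}$.*

### 5.2 Arbitrary Schedules

Let $\mathfrak R^{\rm con}$ be the risk for all on-contact designs, including those that adapt to past contacts and outcomes.

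**Theorem 4.**
$$\mathfrak R^{\rm con}\asymp\min\left\{1,\ \frac{d_{\mathcal A}d_{\mathcal R}}n+\min\Big[\frac{k^2d_{\mathcal R}}n,\Big(\frac{kd_{\mathcal R}}n\Big)^{2/3}\Big]\right\}.$$

Thus the estimator (1) is rate optimal whenever the problem is nontrivial. Up to about $\sqrt{d_{\mathcal A}}$ unforeseen edges per unit cost only a constant factor. The unbiased version is optimal once $n\ge k^4d_{\mathcal R}$.

The lower bound comes from a trade-off that every design faces. To correct for collisions, the design must learn which randomization units the opposite arm would reach, while keeping them available for its own arm. Discovering one that lies deep in a tree requires assigning all those above it, and these assignments cause further collisions.

### 5.3 Random Arrivals

Suppose now that analysis units arrive in uniformly random order, each finishing before the next begins. Let $\mathfrak R^{\rm ran}$ be the risk for on-contact designs under this schedule. The following design uses neither $G$ nor $\eta$.

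Set $\rho=1/(16\Delta)$. The first $\mathrm{Binomial}(n,2\rho)$ arrivals form the panel, and each receives a label $U_a$ by a fair coin. While live, a member gives its label to every unassigned unit that it contacts. Other units are released as before. Let $N_a$ be the set of $a$'s contacts up to and including the first one, if any, with the opposite treatment.

Link two members if their sets $N_a$ intersect, and let $C_a$ be the connected component of $a$. Linked members with opposite labels are *rivals*. A member is *credited* if it arrives before all its rivals. Let $j_a$ be the number of members of $C_a$ that arrive before $a$'s first rival, with $j_a=|C_a|$ if there is no rival. Define
$$\hat\mu^{\rm ran}=\frac1{n\rho}\sum_{a\text{ credited}}(2U_a-1)\,\frac{|C_a|}{j_a}\,y_a.$$

**Theorem 5.** *Under random arrivals, $\hat\mu^{\rm ran}$ is unbiased. Under Assumption 1 its variance is $\lesssim\Delta/n$, and*
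$$\mathfrak R^{\rm ran}\asymp\min\{1,d_{\mathcal A}d_{\mathcal R}/n\}\qquad\text{for every }k.$$
*If the degree bounds hold for the union graph $\bigcup_{\mathbf T}E(\mathbf T)$, the same conclusions hold without releasing anyone. In that version each member gives its label to all unassigned units that it contacts, $N_a$ is its full set of contacts, and the remaining randomization units are assigned arbitrarily after the panel.*

In the last version every analysis unit experiences the same assignment vector, exactly as in Definition 1. The only additional power used is to delay each assignment until it is needed.

## 6 Endogenous Unipartite Graphs

Let $\mathcal A=\mathcal R$, with directed edges, and let the root of $a$'s tree be $a$ itself. A unit's own treatment may then change whom it approaches, and each peer's treatment may change whom it approaches next. None of the upper bounds requires $\mathcal A$ and $\mathcal R$ to be distinct, so Theorems 2 and 3 give the following.

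**Corollary 1.** *Suppose Assumption 1 holds with $d_{\mathcal A}=d_{\mathcal R}=d$. With the tuning (2) and $\epsilon=1$, the estimator (1) is unbiased for the TTE and has variance $O((d+k^2)d/n)$. Theorem 3 applies when $(d+k^2)d=o(n)$.*

Direct and indirect effects need not be additive.

## 7 Conclusion

Without an outcome model, the difficulty of experimenting on an endogenous graph depends on what is recorded and when treatments are drawn. If edges record a unit's successive contacts, the TTE is estimable. Drawing treatments on contact then reduces the cost of unforeseen edges from exponential to at most quadratic, and to a constant under random arrivals.

Two limitations suggest further work. The lower bound in Theorem 4 treats released units as uninformative, and a credible model of their behavior might improve the rate. Treatments that take time to act on a randomization unit fall outside our protocol.

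## Appendix: Proofs

We use the Efron–Stein inequality in the following form (Boucheron et al. 2013, Theorem 3.1). If $f$ is a square-integrable function of independent inputs, and $f^{(b)}$ is any square-integrable function of all inputs except the $b$th, then
$$\operatorname{Var}f\le\sum_b\mathbb E(f-f^{(b)})^2.$$
Below, $f^{(b)}$ is always $f$ computed with unit $b$ removed from the panel.

Our lower bounds are bounds on Bayes risks. Disclosing extra information to the analyst can only lower a Bayes risk.

### A.1 A Prior for the Lower Bounds

Let $\theta,\theta'$ be independent and uniform on $[0,1]$. Units are of two types, *hot* and *cold*. Given the types and $(\theta,\theta')$, they carry independent values $\xi_a$, which are Bernoulli$(\theta)$ for hot units and Bernoulli$(\theta')$ for cold units. We call this the *two-type prior*.

**Lemma 1.** *(i) Consider a set of units of one type. If $K$ of their values are observed and at least $L$ are not, any estimator of their sum has mean squared error at least $L^2/(6(K+2))$.*

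*(ii) Let a pool consist of $h$ hot and $c\ge2h$ cold units in uniformly random arrangement. Let $V$ be its vector of values, let $\Sigma$ be the sum of $V$, and let $\mathcal M=\{h\le\Sigma\le c\}$. Then $\mathbb P(\mathcal M)\ge1/2$. On $\mathcal M$, conditioning on $V$ leaves unchanged the joint law of $\theta$ and the hot values outside the pool.*

*Proof.* (i) Take the type to be hot. The posterior variance of the sum is at least $L^2$ times that of $\theta$. The number $x$ of observed successes is uniform on $\{0,\dots,K\}$, and the posterior of $\theta$ is Beta$(x+1,K-x+1)$. Averaging its variance over $x$ gives $1/(6(K+2))$.

(ii) The sum of the cold values is uniform on $\{0,\dots,c\}$ and independent of $\theta$ and all hot values. The hot sum in the pool lies in $[0,h]$. So, given $\theta$ and the hot values outside the pool, $\Sigma$ takes each value in $\{h,\dots,c\}$ with probability $1/(c+1)$. Given also $\Sigma$, the vector $V$ is uniform among binary vectors with that sum. Finally, $(c-h+1)/(c+1)\ge1/2$. ∎

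### A.2 Proof of Theorem 1

Partition $\{0,1\}^m$ into *cells* according to the set $S=F(t)$ and the pattern $t|_S$. Outcomes of units following $F$ are arbitrary bounded functions of the cell. The HT weight $\omega(B)$ of a cell $B$ with $S\ne\emptyset$ is $p^{-|S|}$ for the all-one pattern and $-(1-p)^{-|S|}$ for the all-zero pattern. In all other cases it is zero. Put
$$\gamma(B)=\mathbb I(\mathbf 1\in B)-\mathbb I(\mathbf 0\in B)-\omega(B)\,\mathbb P(B).$$
Exogenous units contribute no bias. Hence (b) holds if and only if $\gamma(B)=0$ for every cell.

*(b) implies (a).* The summands of $\hat\mu_{\rm HT}$ are independent and uniformly bounded.

*(a) implies (b).* Suppose $\gamma(B)\ne0$ for a cell with set $S$ and pattern $s$. Let $\pi=\mathbb P(t|_S=s)\ge\mathbb P(B)$. Draw the injections uniformly, subject to having disjoint images. Let a uniformly random set of $\lfloor n/4\rfloor$ units be hot and follow $F$. Let the others be cold, with exogenous neighborhoods $\phi_a(S)$. With values from the two-type prior, set
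$$Y_a(\mathbf T)=\xi_a\,\mathbb I\big(\mathcal R_a(\mathbf T)=\phi_a(S),\ (\mathbf T\circ\phi_a)|_S=s\big).$$
These outcomes satisfy Definition 1.

Let the pool $Q$ consist of the units whose indicator equals one, and let $h$ and $c$ count its hot and cold members. In addition to $\mathbf T$ and $E(\mathbf T)$, disclose $Q$, $h$ and every restriction $\phi_a|_S$. This discloses the anchors, since $\bigcap_tF(t)\subset S$.

For $a,b\in Q$, exchange their types and the restrictions of their injections to $[m]\setminus S$. This preserves the law of the types and injections, and it changes nothing listed above. The arrangement of types in $Q$ is therefore conditionally uniform. Outcomes outside $Q$ are zero. Also $h/n\to\mathbb P(B)/4$ and $c/n\to3\pi/4$ in probability, so $\mathbb P(c\ge2h)\to1$. By Lemma 1(ii), with probability at least $1/2-o(1)$ the posterior of $\theta$ given all the data is uniform. So $\theta$ cannot be estimated consistently.

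On the other hand, the law of large numbers gives
$$\frac\Sigma n=\frac{\theta\,\mathbb P(B)}4+\frac{3\theta'\pi}4+o_P(1),$$
$$\mu=\frac\theta4\big[\mathbb I(\mathbf 1\in B)-\mathbb I(\mathbf 0\in B)\big]+\frac{3\theta'\pi\,\omega(B)}4+o_P(1).$$
Thus $\mu=\omega(B)\Sigma/n+\gamma(B)\theta/4+o_P(1)$. A uniformly consistent estimator of $\mu$ would yield a consistent estimator of $\theta$, which is a contradiction.

*Equivalence with (c).* Suppose $F$ is never empty. Then $\gamma\equiv0$ says exactly the following, for each $z$: the only cell with the all-$z$ pattern is the cell of $z\mathbf 1$, and this cell is the whole subcube $\{t:t\equiv z\text{ on }F(z\mathbf 1)\}$.

Under (c), the rules $F$ and $F'$ have the same constant-pattern cells, so this statement follows from (S). Conversely, assume the statement. The two subcubes are distinct cells and hence disjoint, so there is some $j\in F(\mathbf 0)\cap F(\mathbf 1)$. The rule $F'(t)=F(t_j\mathbf 1)$ is sequential, with $j$ contacted first, and it satisfies (c).

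*The $r$-driven case.* If $F$ is $r$-driven and not constant, there are $j$ and $z$ such that $j\in F(t)$ exactly when $t_j=1-z$. The cell $B$ of $z\mathbf 1$ then requires $t_j=z$, although $j\notin F(z\mathbf 1)$. So $B$ is a proper subset of its subcube and does not contain $(1-z)\mathbf 1$. This gives $\gamma(B)\ne0$. ∎

### A.3 Proofs of Theorems 2 and 3

We use indices $i=(a,z)$. Define
$$B_i=\{b\ne a:G_b\cap P_i\ne\emptyset\},\qquad\beta_i=(1-\rho)^{|B_i|},$$
$$J_i=\mathbb I(U_a=z),\qquad X_i=\mathbb I(U_b\ne1-z\text{ for all }b\in B_i).$$
Then $J_i$ and $X_i$ are independent, with means $\rho$ and $\beta_i$. Hence both
$$\mu^\circ=\frac1{n\rho}\sum_iv_iJ_i\qquad\text{and}\qquad\tilde\mu=\frac1{n\rho}\sum_i\frac{v_iJ_iX_i}{\beta_i}$$
have mean $\mu$. Put $\sigma^2=\sum_iv_i^2/(n^2\rho)\le2/(n\rho)$. Direct calculation gives
$$\operatorname{Var}\mu^\circ=\sigma^2-\frac1{n^2}\sum_a(v_{a0}+v_{a1})^2\in\big[(1-2\rho)\sigma^2,\ \sigma^2\big]. \tag{3}$$

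Call $i$ *active* if $J_iX_i=1$. If $i$ is active, every element of $P_i$ assigned in Step 2 has treatment $z$. The set $P_i'$ of its remaining elements lies in $P_i\setminus G_a$.

**Proof of Theorem 2(i).** For the analysis only, assign all remaining randomization units by fair coins at the end, with $q_r=1/2$. Condition on the labels $U$. For any set $S$ of units not assigned in Step 2, and any values $t_r$,
$$\mathbb E\Big[\prod_{r\in S}\frac{\mathbb I(T_r=t_r)}{q_r}\ \Big|\ U\Big]=1. \tag{4}$$
Indeed, multiply the factors in the order in which the treatments are drawn. Both values have positive probability at every draw, so each factor has conditional mean one given the past. The partial products form a martingale with finite horizon, whatever the schedule.

For active $i$ let $L_i=\prod_{r\in P_i'}\mathbb I(T_r=z)/q_r$. By (S), unit $a$ is live at the end exactly when $L_i\ne0$. In that case $\mathcal R_a=P_i$ and $y_a=Y_a(z\mathbf 1)$. Therefore
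$$\hat\mu=\frac1{n\rho}\sum_{i\text{ active}}\frac{v_iL_i}{\beta_i}. \tag{5}$$
By (4), $\mathbb E[\hat\mu\mid U]=\tilde\mu$, which has mean $\mu$. ∎

The next two lemmas use Assumption 1 and hold for arbitrary real numbers $v_i$. Note that $|B_i|\le\Delta$, so $\rho\Delta\le1/4$ implies $\beta_i\ge1-\rho\Delta\ge3/4$.

**Lemma 2.** *If $\rho\Delta\le1/4$, then $\mathbb E(\tilde\mu-\mu^\circ)^2\lesssim\rho\Delta\,\sigma^2$.*

*Proof.* Let $f=n\rho(\tilde\mu-\mu^\circ)$, which has mean zero. For $j=(b,z')$ let $I_j$ be the set of indices $i=(a,1-z')$ with $b\in B_i$. Then $|I_j|\le\Delta$, and each $i$ lies in at most $\Delta$ of the sets $I_j$. If $U_b=*$ then $f=f^{(b)}$. If $U_b=z'$ then
$$|f-f^{(b)}|\le|v_j|\,|X_j/\beta_j-1|+\tfrac43\sum_{i\in I_j}|v_i|J_i.$$
The right side does not depend on $U_b$. Moreover
$$\mathbb E(X_j/\beta_j-1)^2=\beta_j^{-1}-1\le2\rho\Delta,\qquad\mathbb E\Big(\sum_{i\in I_j}|v_i|J_i\Big)^2\le(\rho+\rho^2\Delta)\sum_{i\in I_j}v_i^2.$$
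The Efron–Stein inequality gives
$$\mathbb Ef^2\lesssim\sum_j\rho\Big(\rho\Delta v_j^2+\rho\sum_{i\in I_j}v_i^2\Big)\le2\rho^2\Delta\sum_iv_i^2.$$
Dividing by $(n\rho)^2$ proves the lemma. ∎

For $i=(a,z)$ define two counts of panel members $b\ne a$:
$$M_i=\#\{b:P_{b,U_b}\cap P_i\ne\emptyset\},\qquad K_i=\#\{b:U_b=1-z,\ P_{b,1-z}\cap(P_i\setminus G_a)\ne\emptyset\}.$$
Both are sums of independent indicators, and they do not depend on $U_a$. At most $2\Delta$ unit–label pairs can contribute to $M_i$, and at most $kd_{\mathcal R}$ to $K_i$.

**Lemma 3.** *Under (2), $\mathbb E(\hat\mu-\tilde\mu)^2\lesssim\epsilon\sigma^2$, with $\hat\mu$ given by (5).*

*Proof.* Let $i$ be active and suppose $L_i\ne0$. Every $r\in P_i'$ was then assigned in Step 3, so $q_r\in\{1-\eta,\eta\}$. If $r$ was drawn at the request of a member with label $z$, then $q_r=1-\eta$. Otherwise it was requested by a live member $b$ with label $1-z$. This member has $r\in P_{b,1-z}$, so it is counted in $K_i$. It stopped being live at that contact, so it accounts for only one such $r$. Hence, pointwise,
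$$L_i\le\Gamma_i:=(1-\eta)^{-k}\eta^{-K_i}.$$
Since $\Gamma_i$ is a function of $U$ and $\mathbb E[L_i\mid U]=1$, we get $\operatorname{Var}(L_i\mid U)\le\Gamma_i-1$.

By (4), $L_i$ and $L_j$ are conditionally uncorrelated when $P_i\cap P_j=\emptyset$. Bounding each remaining covariance in (5) by the average of the two variances gives
$$\operatorname{Var}(\hat\mu\mid U)\le\frac{16}{9n^2\rho^2}\sum_iv_i^2J_i(\Gamma_i-1)(1+M_i). \tag{6}$$

Under (2) we have $(1-\eta)^{-k}\le1+\epsilon$, $\rho kd_{\mathcal R}/\eta\le\epsilon/2$ and $2\rho\Delta\le\epsilon/2$. So
$$\mathbb E\Gamma_i\le(1+\epsilon)(1+\rho/\eta)^{kd_{\mathcal R}}\le(1+\epsilon)e^{\epsilon/2}.$$
The variable $\Gamma_i$ is a product of independent factors, each at least one. Conditioning on $U_b=z'$ sets the factor for $b$ to $1/\eta$ if the pair $(b,z')$ contributes to $K_i$, and to one otherwise. Summing over the pairs that contribute to $M_i$,
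$$\mathbb E[\Gamma_iM_i]\le(\rho kd_{\mathcal R}/\eta+2\rho\Delta)\,\mathbb E\Gamma_i\le\epsilon\,\mathbb E\Gamma_i.$$
Thus $\mathbb E[(\Gamma_i-1)(1+M_i)]\lesssim\epsilon$. Taking expectations in (6) proves the lemma. ∎

**Proof of Theorem 2(ii).** Under (2), $\rho\Delta\le\epsilon^2/4$. Lemmas 2 and 3 give
$$\mathbb E(\hat\mu-\mu^\circ)^2\lesssim\epsilon\sigma^2. \tag{7}$$
With (3), this yields $\operatorname{Var}\hat\mu\lesssim\sigma^2\le2/(n\rho)$. ∎

**Proof of Theorem 2(iii).** When $\eta=0$, every recorded $q_r$ equals one. So $\hat\mu$ is obtained from $\tilde\mu$ by deleting the active indices whose units do not stay live. Such a unit met an element of $P_i'$ that was assigned at the request of a live member with the opposite label, so $K_i\ge1$. Hence
$$|\hat\mu-\tilde\mu|\le\frac{4Z}{3n\rho},\qquad Z=\sum_iJ_iK_i.$$
We have $\mathbb EZ\le2n\rho^2kd_{\mathcal R}$. Removing a panel member $b$ changes $Z$ by at most $2M_{(b,U_b)}$. Also $\mathbb EM_j^2\le1$, because $M_j$ is a sum of independent indicators with mean at most $1/2$. By Efron–Stein, $\operatorname{Var}Z\le8n\rho$. Together with (3) and Lemma 2,
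$$\mathbb E(\hat\mu-\mu)^2\lesssim\frac1{n\rho}+(\rho kd_{\mathcal R})^2.$$
Substituting the stated $\rho$ finishes the proof. ∎

**Proof of Theorem 3.** By (b), $\sigma^2\ge c/(n\rho)$ for some $c>0$. Since $\rho\to0$, (3) gives $\operatorname{Var}\mu^\circ/\sigma^2\to1$. The variable $\mu^\circ-\mu$ is a sum over $a$ of independent centered terms, each bounded by $3/(n\rho)=o(\sigma)$. By Lindeberg's theorem, $(\mu^\circ-\mu)/\sigma$ is asymptotically standard normal. By (7), so is $(\hat\mu-\mu)/\sigma$, and $\operatorname{Var}\hat\mu/\sigma^2\to1$.

The variable $n\rho\,\hat\sigma^2$ is the expression (5) with $v_i$ replaced by $v_i^2$. By the proofs of Theorem 2(i) and (ii), its mean is $n\rho\,\sigma^2\ge c$ and its variance is $O(1/(n\rho))\to0$. Hence $\hat\sigma^2/\sigma^2\to1$ in probability. ∎

### A.4 Proof of Proposition 1

(i) Split the analysis units into groups of size $\lfloor d_{\mathcal R}/2\rfloor$, and split the groups into blocks of $d_{\mathcal A}+1$ groups. Allow one smaller group and one smaller block at the end. Give each pair of groups in a block its own common randomization unit. If the last block has only one group, give that group one randomization unit. Take $G$ to be this graph. Any two analysis units in a block share a neighbor, and a full block has size $b\ge\Delta/3$.

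For block $j$ draw independent uniform signs $\theta_{j0},\theta_{j1}$. A unit in the block has outcome $\theta_{jz}$ if all its neighbors have treatment $z$, and zero otherwise. Assignments are permanent, so at most one sign per block is observed. Given the data, the unobserved signs remain independent and uniform. If the block sizes are $b_j$, the Bayes risk is at least $\sum_j(b_j/n)^2\ge\frac12\min\{1,b/n\}$.

(ii) For the upper bound, use $\hat\mu_{\rm HT}$ with $p=1/2$, or the zero estimator. By (S), $\hat\mu_{\rm HT}=n^{-1}\sum_iv_i\,2^{|P_i|}\,\mathbb I(\mathbf T\equiv z\text{ on }P_i)$, which is unbiased. The covariance of the weights of $i$ and $j$ has absolute value at most
$$2^{|P_i\cap P_j|}-1\le|P_i\cap P_j|\,2^{d_{\mathcal A}}/d_{\mathcal A}.$$
Since $\sum_j|P_i\cap P_j|\le2\Delta$, the variance is at most $4\cdot2^{d_{\mathcal A}}d_{\mathcal R}/n$.

For the lower bound, part (i) covers $n<d_{\mathcal R}$. Otherwise let $G$ be empty and form $N=\lfloor n/d_{\mathcal R}\rfloor$ groups of $d_{\mathcal R}$ identical units. Leftover units have no edges. Attach the groups to uniformly random disjoint $k$-sets. Group $a$ has outcome $\xi_a^z$ if all its neighbors have treatment $z$, and zero otherwise. For each $z$ independently, draw these values from the two-type prior with all groups hot.

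Given $\mathbf T$, let $z$ be a treatment received by at most half of $\mathcal R$. The number $K$ of groups that reveal $\xi_a^z$ has mean at most $N2^{-k}\le N/2$. Apply Lemma 1(i) and then Jensen's inequality to the convex function $(x,y)\mapsto x^2/y$. The Bayes risk is at least
$$\Big(\frac{d_{\mathcal R}}n\Big)^2\frac{(N/2)^2}{6(N2^{-k}+2)}\gtrsim\min\{1,2^kd_{\mathcal R}/n\}.\qquad∎$$

### A.5 Proof of Theorem 4

The upper bound follows from Theorem 2(i) and (ii) with $\epsilon=1$, Theorem 2(iii), and the zero estimator. By Proposition 1(i), it remains to prove
$$\mathfrak R^{\rm con}\gtrsim\min\{1,\ (kd_{\mathcal R}/n)^{2/3},\ k^2d_{\mathcal R}/n\}.$$
That proposition already gives this if $k\le256$ or $n<3d_{\mathcal R}$. Otherwise set
$$\ell=2\lfloor(k-1)/4\rfloor\ge128,\qquad N=3\lfloor n/(3d_{\mathcal R})\rfloor.$$
Then $\ell\asymp k$ and $n/2\le Nd_{\mathcal R}\le n$. We show that the Bayes risk under the following prior is $\gtrsim\psi:=\min\{1,(\ell/N)^{2/3},\ell^2/N\}$.

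**Step 1: the prior.** Let $G$ be empty. Form $N$ groups of $d_{\mathcal R}$ identical analysis units, and give the leftover units no edges. The members of a group take each step consecutively. A group therefore reveals no more than a single unit that is released when the group's last member is. We treat the groups as single units $a\in[N]$, and we call randomization units *items*.

Create distinct items $o_a$, $e^z_{aj}$ and $u^z_{aj}$ for $a\in[N]$, $z\in\{0,1\}$ and $j\in[\ell]$. Name them by a uniformly random injection into $\mathcal R$. Independently, draw $\kappa$ uniformly from $\{1,\dots,\ell/2\}$. For each arm $z$ independently, draw:

- a uniformly random set $H^z$ of $N/3$ hot units;
- independent uniform permutations $\pi^z_1,\dots,\pi^z_\ell$ of $[N]$;
- values $\xi^z_a$ from the two-type prior with hot set $H^z$.

Define the *late* items by
$$l^z_{aj}=\begin{cases}e^{1-z}_{\pi^z_j(a),\,j}&\text{if }a\in H^z\text{ and }j>\kappa,\\ u^z_{aj}&\text{otherwise.}\end{cases}$$
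Unit $a$ first contacts $o_a$. If $T_{o_a}=z$, it proceeds through
$$e^z_{a1},\dots,e^z_{a\ell},\ l^z_{a1},\dots,l^z_{a\ell}.$$
It stops with outcome zero at the first item whose treatment is not $z$. If there is no such item, its outcome is $\xi^z_a$.

Branches have length at most $2\ell+1\le k$. For each $z$, an item lies on the all-$z$ branch of at most one group. So Assumption 1 holds, and
$$\mu=\frac{d_{\mathcal R}}n\sum_a(\xi^1_a-\xi^0_a).$$
The schedule has two phases. In the *early phase*, every unit makes its first $\ell+1$ contacts, unless it stops or is released sooner. All contacts with late items come afterwards.

**Step 2: the early phase.** Fix any design. Let $\mathcal F$ be the record of the early phase together with the design's random seed. It depends only on the seed and the names of items, so it is independent of $(\kappa,H,\pi,\xi)$. Everything below is conditional on $\mathcal F$.

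For $0\le j\le\ell$, let $A^z_j$ be the set of units that passed $o_a,e^z_{a1},\dots,e^z_{aj}$ without release, with all these items assigned $z$. The sets decrease in $j$. The item $e^z_{aj}$ was seen in the early phase exactly when $a\in A^z_{j-1}$.

The sets $A^0_\ell$ and $A^1_\ell$ are disjoint. Fix $z$ with $|A^z_\ell|\le|A^{1-z}_\ell|$, and put
$$g=|A^z_\ell|/N\le\tfrac12,\qquad f_j=|A^{1-z}_j|/N,\qquad S_\kappa=\sum_{j>\kappa}f_j.$$
Then $1\ge f_0\ge\dots\ge f_\ell\ge g$.

Disclose $\kappa$, all values of arm $1-z$, and the names of all late items of both arms. What remains to be estimated is $\sum_a\xi^z_a$. Let $\mathcal B$ be the Bayes risk for $\mu$ given $\mathcal F$. We bound it in two ways, dropping the superscript $z$ from $H$, $\pi$ and $\xi$.

**Step 3: a small panel gives a large variance.** Only units in $A^z_\ell$ can reveal $\xi_a$. For this step alone, disclose $H$, all hot values, and the cold values in $A^z_\ell$. At most $gN$ cold values are then known, and at least $2N/3-N/2=N/6$ are not. Lemma 1(i) gives
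$$\mathcal B\gtrsim\frac1{gN+2}. \tag{8}$$

**Step 4: a large panel causes collisions that are hard to correct.** Let $D$ be the set of hot units with $\pi_j(a)\in A^{1-z}_{j-1}$ for some $j>\kappa$. These are exactly the units having a late item of arm $z$ that was seen in the early phase.

Call a hot unit *blocked* if $\pi_j(a)\in A^{1-z}_j$ for some $j>\kappa$. A blocked unit lies in $D$. It can never reveal $\xi_a$, because one of its late items already has treatment $1-z$. Let $L$ be the number of blocked units. Let $D'$ be the set of unblocked units in $D\cap A^z_\ell$, and let $K=|D'|$. All these objects are determined by $\mathcal F$ and the disclosed names.

Disclose $\xi_a$ for every $a\notin D$ and every $a\in D'$. The rest of the experiment can now be simulated from the disclosed information.

The names of unseen items are uniformly random among the unused names. The late items of arm $z$ are distinct from one another and from those of arm $1-z$. So the names convey information about $(H,\pi)$ only through the set of triples
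$$\{(a,j,\pi_j(a)):a\in H,\ j>\kappa,\ \pi_j(a)\in A^{1-z}_{j-1}\}.$$
Permute the units outside $D$, both in $H$ and in the arguments of the $\pi_j$. This preserves the prior and the set of triples. The arrangement of types in the pool $[N]\setminus D$ is therefore conditionally uniform. The pool has $2N/3$ cold units and at most $N/3$ hot units.

By Lemma 1(ii), with probability at least $1/2$ the pool's values carry no information about the values in $D$. Lemma 1(i), applied to $D$, then bounds the conditional risk for $\sum_a\xi_a$ below by $L^2/(12(K+2))$. By Jensen's inequality,
$$\mathcal B\gtrsim\frac1{N^2}\,\mathbb E_\kappa\left[\frac{\mathbb E[L\mid\kappa]^2}{\mathbb E[K\mid\kappa]+2}\right]. \tag{9}$$

For fixed $a$, the variables $\pi_j(a)$ are independent and uniform. With $s_\kappa=\min\{1,S_\kappa\}$,
$$\mathbb E[L\mid\kappa]=\frac N3\Big(1-\prod_{j>\kappa}(1-f_j)\Big)\ge\frac N3(1-e^{-S_\kappa})\ge\frac{Ns_\kappa}6.$$
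A unit in $D'$ is hot, lies in $A^z_\ell$, has $\pi_j(a)\in A^{1-z}_{j-1}\setminus A^{1-z}_j$ for some $j>\kappa$, and is not blocked at any other depth. Hence
$$\mathbb E[K\mid\kappa]\le\frac{gN}3\sum_{j>\kappa}(f_{j-1}-f_j)\prod_{i>\kappa,\,i\ne j}(1-f_i)\le\frac{gN}3f_\kappa\,e^{1-S_\kappa}\le Ngf_\kappa\,e^{-S_\kappa}.$$

Suppose $g\ge\ell^{-2}$. By Lemma 4 below, $gf_\kappa\le32S_\kappa^2/\ell^2$ for at least half of the values of $\kappa$. Since $x^2e^{-x}\le\min\{1,x^2\}$ for $x\ge0$, those values satisfy $\mathbb E[K\mid\kappa]\le32Ns_\kappa^2/\ell^2$. The bracket in (9), divided by $N^2$, is then $\gtrsim\min\{s_\kappa^2,\ell^2/N\}$. As $S_\kappa\ge g\ell/2$, we conclude that
$$\mathcal B\gtrsim\min\{1,\ g^2\ell^2,\ \ell^2/N\}\qquad\text{if }g\ge\ell^{-2}. \tag{10}$$

**Step 5: combining the bounds.** If $g\le\ell^{-2}$, then (8) gives $\mathcal B\gtrsim\min\{1,\ell^2/N\}$. If $g\le(N\ell^2)^{-1/3}$, then (8) gives $\mathcal B\gtrsim\min\{1,(\ell/N)^{2/3}\}$. In the remaining case (10) applies and $g^2\ell^2\ge(\ell/N)^{2/3}$. So $\mathcal B\gtrsim\psi$ for every realization of $\mathcal F$. Averaging over $\mathcal F$ completes the proof. ∎

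**Lemma 4.** *Let $\ell\ge128$ be even, let $1\ge f_0\ge\dots\ge f_\ell\ge g\ge\ell^{-2}$, and let $S_\kappa=\sum_{j>\kappa}f_j$. Then $gf_\kappa\le32S_\kappa^2/\ell^2$ for at least $\ell/4$ values of $\kappa\in\{1,\dots,\ell/2\}$.*

*Proof.* We have $S_{\kappa-1}=S_\kappa+f_\kappa$, $S_0\le\ell$ and $S_{\ell/2}\ge g\ell/2$. If $f_\kappa>S_\kappa$, then $S_{\kappa-1}>2S_\kappa$. The number of such $\kappa$ is therefore at most $\log_2(2/g)\le\log_2(2\ell^2)\le\ell/8$. Every other $\kappa$ satisfies
$$\frac{f_\kappa}{S_\kappa^2}\le\frac{2f_\kappa}{S_\kappa S_{\kappa-1}}=2\Big(\frac1{S_\kappa}-\frac1{S_{\kappa-1}}\Big).$$
The right sides are nonnegative and sum to at most $2/S_{\ell/2}\le4/(g\ell)$. So at most $\ell/8$ of these values have $f_\kappa/S_\kappa^2>32/(g\ell^2)$. At least $\ell/4$ values remain. ∎

### A.6 Proof of Theorem 5

The design has the following equivalent description. Draw independent pairs $(U_a,s_a)$, where $\mathbb P(U_a=0)=\mathbb P(U_a=1)=\rho$ and $s_a$ is uniform on $[0,1]$, independently of $U_a$. Panel members arrive in increasing order of $s_a$. Throughout the proof, only contacts in the sets $N_b$ are counted.

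A member that meets the opposite treatment has an earlier rival, namely the member who assigned that treatment. So a credited member with label $z$ has $N_a=P_{az}$ and $y_a=Y_a(z\mathbf 1)$. It also follows that a member with label $z$ is credited exactly when no earlier member with label $1-z$ has contacted $P_{az}$.

*Unbiasedness.* Fix $(a,z)$, and run the experiment without $a$. Let $\tau$ be the arrival time of the first member with label $1-z$ that contacts $P_{az}$, with $\tau=1$ if there is none. Then $\tau>0$ almost surely, and $\tau$ is independent of $(U_a,s_a)$. Hence
$$\tilde W=\frac{\mathbb I(U_a=z,\ s_a<\tau)}{\rho\tau}$$
has mean one.

The runs with and without $a$ agree before time $s_a$. So when $U_a=z$, unit $a$ is credited exactly when $s_a<\tau$. On that event, its only effect is that some units of $P_{az}$ have treatment $z$ instead of being unassigned. A later member with label $z$ meets treatment $z$ at those units in either run. The other members therefore behave identically in the two runs until one with label $1-z$ first contacts $P_{az}$. Thus, when $a$ is credited with label $z$, $\tau$ is the arrival time of its first rival in the actual run, or 1 if it has none.

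Let $\mathcal G$ record the labels, the sets $N_b$ and the order of arrival within each component. Distinct components contact disjoint sets of randomization units. By induction over arrivals, every overall order that agrees with these within-component orders produces the same sets $N_b$. Given the labels, conditioning on $\mathcal G$ therefore restricts the times only through those orders. So the times in a component of size $c$ are distributed as the order statistics of $c$ independent uniform variables.

Whether $a$ is credited is determined by $\mathcal G$. If it is credited with label $z$ and has a rival, then $\tau$ is the $(j_a+1)$th of $|C_a|$ order statistics. Its law is Beta$(j_a+1,|C_a|-j_a)$, with $j_a\ge1$, and so
$$\mathbb E[1/\tau\mid\mathcal G]=|C_a|/j_a.$$
If there is no rival, both sides equal one. Hence
$$\mathbb E[\tilde W\mid\mathcal G]=\mathbb I(U_a=z,\ a\text{ credited})\,\frac{|C_a|}{\rho j_a}.$$
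This is the weight that $\hat\mu^{\rm ran}$ places on $v_{az}/n$, and it has mean one.

*Variance.* Join distinct indices $i,j$ when $P_i\cap P_j\ne\emptyset$. This graph has maximum degree at most $2\Delta$. Call $(b,z)$ *present* if $U_b=z$, and call the connected components of the present indices *clusters*. Since $N_b\subset P_{b,U_b}$, each component $C_b$ lies within a cluster. The weights in a cluster depend only on its own members and their order.

Let $\mathcal K$ be the cluster of a panel member $a$. Removing $a$ changes only weights in $\mathcal K$. Each of them lies in $[0,|\mathcal K|/\rho]$ both before and after the removal. So $\hat\mu^{\rm ran}$ changes by at most $|\mathcal K|^2/(n\rho)$.

If $|\mathcal K|\ge t$, some tree on $t$ indices, rooted at the index of $a$, is entirely present. There are at most $4^{t-1}$ rooted plane trees on $t$ vertices, and each has at most $(2\Delta)^{t-1}$ embeddings with a given root. Therefore
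$$\mathbb P(|\mathcal K|\ge t\mid U_a=z)\le(8\Delta\rho)^{t-1}=2^{-(t-1)}.$$
The conditional fourth moment of $|\mathcal K|$ is thus bounded by an absolute constant. The Efron–Stein inequality gives
$$\operatorname{Var}\hat\mu^{\rm ran}\lesssim\frac{n\rho}{(n\rho)^2}=\frac{16\Delta}n.$$
Proposition 1(i) supplies the matching lower bound.

*The version without release.* Members always give their own label to unassigned units, so the unbiasedness argument applies unchanged. In the variance argument, join $(a,z)$ and $(b,z')$ when the union neighborhoods of $a$ and $b$ intersect. The degree is again at most $2\Delta$, and $N_b$ lies in the union neighborhood of $b$. The graph in Proposition 1(i) is exogenous, so the lower bound also applies. ∎
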